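# Semiparametric efficient inference on the Gini index of a population with many small strata under density ratio models

Claude

*Autonomous unpublished manuscript*

> Income surveys often divide a population into many strata and sample a few units from each. This paper studies the Gini index of the whole population when the stratum distributions are semicontinuous and linked by a density ratio model. The number of strata grows, the stratum sample sizes stay bounded, and each stratum has its own weight, zero proportion, and tilt. We show that maximum empirical likelihood can then be inconsistent. We propose an estimator that contrasts the observed strata with artificial strata assembled from the pooled sample. It is asymptotically normal at the parametric rate, is never less efficient than the nonparametric estimator, and attains the semiparametric efficiency bound, which we derive. The basis function must be bounded on the set where the model is imposed. The baseline distribution needs only a finite second moment; it need not have a density or even be identifiable. For the usual $d$-dimensional polynomial bases, the model starts to improve efficiency at $d+1$ observations per stratum. Confidence intervals and tests for one or two Gini indices are also provided.
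>
> **Keywords:** Density ratio model, design effect, incidental parameters, semiparametric efficiency, stratified sampling.

## 1 Introduction

The Gini index is usually estimated from a stratified survey. Many designs use a large number of strata with as few as two sampled units in each (Krewski and Rao, 1981). Sampling rates differ among the strata, and the resulting unequal weights inflate the variance (Kish, 1965). Since the strata are parts of one population, it is natural to ask how much of this loss can be recovered by sharing information among them.

Suppose that we have independent random samples from $K$ strata,
$$
X_{k1},\ldots,X_{kn_k}\sim F_k=\nu_kB_k+(1-\nu_k)G_k,\qquad k=1,\ldots,K. \tag{1}
$$
Here $G_k$ is a distribution on a known Borel set $A\subset(0,\infty)$, and $B_k$ is an arbitrary distribution on $[0,\infty)\setminus A$. When $A=(0,\infty)$, this is the semicontinuous model with zero proportions $\nu_k$. A smaller $A$ also leaves very low or very high incomes unmodelled. We link the $G_k$ by the density ratio model (DRM) of Anderson (1979):
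$$
dG_k(x)=\exp\{\alpha_k+\beta_k^\top q(x)\}\,dG(x),\qquad x\in A, \tag{2}
$$
where $q$ is a known $d$-dimensional basis and the baseline $G$ is unknown. With known population shares $W_k$, the population distribution is $F=\sum_kW_kF_k$. Its Gini index is
$$
\mathcal G=\mathcal G(F)=1-\frac1\mu\int_0^\infty\{1-F(t)\}^2dt,\qquad \mu=\int x\,dF(x). \tag{3}
$$

Nonparametric inference on the Gini index goes back to Hoeffding (1948), and Qin, Rao and Wu (2010) treated stratified samples. Yuan, Li and Wu (2021) studied two semicontinuous populations under the DRM and proved that the maximum empirical likelihood estimators (MELEs) improve on the nonparametric ones. They left open the problem of linking all strata by a DRM and making inference on $\mathcal G$.

Empirical likelihood under the DRM is well understood for a fixed number of large samples (Qin and Zhang, 1997; Chen and Liu, 2013; Zhuang, Yang and Chen, 2025). The theory of Chen and Liu (2019) for small areas is also in this regime. Zhang and Chen (2023) obtained parametric efficiency when one sample dominates. Ma, Zhuang and Liu (2026) gave a projection formula for the two-sample efficiency gain in estimating a transport cost. To our knowledge, neither an efficiency bound nor an efficient estimator of $\mathcal G$ is available when $K\to\infty$ and the $n_k$ are bounded.

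In that regime the $\beta_k$ are incidental parameters (Neyman and Scott, 1948). The classical remedy is to condition on their sufficient statistics (Andersen, 1970; Lindsay, 1983). Here the conditional laws involve ratios of convolutions of an infinite-dimensional parameter $G$, for which the DRM assumes no smoothness.

This paper makes three contributions. First, we show that the MELE can be inconsistent. Second, we construct an asymptotically normal estimator for arbitrary bounded sequences of weights and tilts. It rests on the observation that real strata and shuffled strata obey a second density ratio model, whose log ratio is smooth however irregular $G$ is. Third, we derive the efficiency bound and prove that our estimator attains it at every baseline. Efficiency proofs for models of this additive type commonly rely on conditions that make a sum of function spaces closed (Bickel, Ritov and Wellner, 1991). We need no such condition.

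Several ingredients are borrowed. Contrasting a joint law with a product of marginals is used by Suzuki et al. (2008), and our penalized likelihood has the form introduced by Silverman (1982). Light kernel regularization is used to remove bias by Hirshberg, Maleki and Zubizarreta (2019) and Cho et al. (2023). Our lower bound treats the strata as random, following Kiefer and Wolfowitz (1956); see Zhang (2005) for related bounds with random targets.

Section 2 presents the estimator and the main theorems. Section 3 evaluates the gain in two examples, and Section 4 discusses limitations. The proofs are in the Supplementary Material.

## 2 Main Results

We write $\Lambda g=\int g\,d\Lambda$. For a finite measure $\Lambda$, $\mathcal G(\Lambda)$ is the Gini index of $\Lambda$ normalized to mass one. The design weights are $w_k=KW_k/n_k$, and the nonparametric estimator is
$$
\tilde{\mathcal G}=\mathcal G(\tilde F),\qquad \tilde F=K^{-1}\sum_kw_k\sum_j\delta_{X_{kj}}.
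$$
Let $m_k$ be the number of observations of stratum $k$ that fall in $A$. Let $\mathbf X_k\in A^{m_k}$ be the vector of these observations, and $S_k$ the sum of their $q$-values. For a generic $\mathbf x\in A^m$, we write $S=\sum_jq(x_j)$. All stratum parameters may depend on $K$.

### 2.1 The MELE with many small strata

The MELE maximizes the product of the masses $dG_k(X_{kj})$ over the observations in $A$, subject to (2). Limits of tilts are allowed when the supremum is not attained. The fitted distributions are then substituted into (3).

**Theorem 1.** *Let $A=\{1,2,3\}$, $q(x)=x$, $\nu_k=0$, and $n_k=2$. Suppose that half of the strata have probabilities $(1,1,1)/3$ and $W_k=3/(2K)$, and the other half have probabilities $(1,2,4)/7$ and $W_k=1/(2K)$. Then (2) holds, but as $K\to\infty$ the MELE converges in probability to a constant strictly smaller than $\mathcal G$.*

The nonparametric estimator is consistent in this example. Fitting the correct model by maximum likelihood is therefore worse than ignoring it.

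### 2.2 The shuffled likelihood estimator of $\mathcal G$

We assume that $q$ is bounded on $A$, and rescale it to take values in $[-1,1]^d$.

We first reduce the weights to two classes. Let $w^*=2\max_kw_k$, $t_{k1}=w_k/w^*$, and $t_{k0}=1-t_{k1}$. Consider points $z=(c,\mathbf x)$ with $c\in\{0,1\}$ and $\mathbf x\in A^m$, $m\ge1$, and call $(c,m)$ the *class* of $z$. The observed strata are summarized by
$$
\hat P=K^{-1}\sum_kD_k,\qquad D_k=t_{k0}\delta_{(0,\mathbf X_k)}+t_{k1}\delta_{(1,\mathbf X_k)},
$$
with $D_k=0$ if $m_k=0$. This device avoids modelling the relation between weights and tilts.

We next form the shuffled strata. Let $N_k=\sum_{j:X_{kj}\in A}\delta_{X_{kj}}$ and $\hat Q=K^{-1}\sum_kN_k$. Let $\hat V$ equal $\hat Q^{\otimes m}$ on each class $(c,m)$ charged by $\hat P$. Put $P=E\hat P$ and $Q=E\hat Q$, and let $V$ equal $Q^{\otimes m}$ on each class charged by $P$. By (2), $dQ=L_0\{q(x)\}\,dG$, and $dP=L_{cm}(S/m)\,dG^{\otimes m}$ on class $(c,m)$, where
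$$
L_0(s)=\frac1K\sum_kE(m_k)e^{\alpha_k+\beta_k^\top s},\qquad
L_{cm}(s)=\frac1K\sum_kt_{kc}\Pr(m_k=m)e^{m(\alpha_k+\beta_k^\top s)}.
$$
The baseline measure cancels from the ratio:
$$
h(z):=\log\frac{dP}{dV}(z)=\log L_{cm}(S/m)-\sum_{j=1}^m\log L_0\{q(x_j)\}. \tag{4}
$$

Finally, we estimate $h$. For a multi-index $i$, let $b_i(s)=(1+|i|)^{-2d-3}\prod_pT_{i_p}(s_p)$, where the $T_j$ are the Chebyshev polynomials. Put $y(x)=(x/(1+x),q(x))$. Let $\psi(z)$ be the sequence of all the functions
$$
\sum_{j=1}^mb_i\{y(x_j)\}\quad(i\in\mathbb N_0^{d+1}),\qquad
I\{z\text{ has class }(c,m)\}\,b_i(S/m)\quad(i\in\mathbb N_0^d).
$$
Let $\hat\theta$ be the unique maximizer, over square-summable $\theta$, of the strongly concave function
$$
\ell(\theta)=K\hat P(\theta^\top\psi)-K\hat V(e^{\theta^\top\psi})-|\theta|^2/2. \tag{5}
$$
For a function $g$, put $\varphi_g(z)=w^*c\sum_jg(x_j)$. Define a positive measure $\hat F$ by
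$$
\hat Fg=\frac1K\sum_kw_k\sum_{j:X_{kj}\notin A}g(X_{kj})+\hat V(\varphi_g\,e^{\hat\theta^\top\psi}). \tag{6}
$$
The *shuffled likelihood estimator* is $\hat{\mathcal G}=\mathcal G(\hat F)$. Replacing the last term of (6) by $\hat P\varphi_g$ gives back $\tilde F$.

**Remark.** The construction involves no bandwidth, and its penalty does not change with $K$. If the DRM holds on $(0,\infty)$ with an unbounded basis such as $\log x$, then (1) and (2) hold for every compact interval $A\subset(0,\infty)$ of positive probability. The estimator can be used with any such $A$.

### 2.3 Asymptotic properties of the estimator

We let $K\to\infty$ under the following conditions, in which $M$ is a constant.

- **C1:** $2\le n_k\le M$ and $0\le w_k\le M$.
- **C2:** Models (1) and (2) hold, $q$ is bounded on $A$, and $|\beta_k|\le M$. The baseline is a fixed distribution $G^\circ$ or, more generally, $dG/dG^\circ\to1$ uniformly.
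- **C3:** For each $m\ge1$ and $i\in\{0,1\}$, the average $K^{-1}\sum_kw_k^i\Pr(m_k=m)$ is either zero for all $K$ or bounded away from zero.
- **C4:** The function $x^2$ is uniformly integrable under the $F_k$, and $\mu$ is bounded away from zero.

Condition C1 prevents any stratum from dominating. Condition C2 places no restriction on $G^\circ$. Condition C3 says that each possible value of $m_k$ occurs with nonnegligible frequency. Condition C4 is the usual moment condition for the Gini index.

The influence function of the Gini index is
$$
f(x)=(1-\mathcal G)\Big(1+\frac x\mu\Big)-\frac2\mu\int_0^x\{1-F(t)\}\,dt, \tag{7}
$$
and $Ff=0$. Let
$$
Y_k=w_k\sum_{j=1}^{n_k}\{f(X_{kj})-F_kf\},\qquad \sigma_{non}^2=K^{-1}\sum_kEY_k^2.
$$
Given $(m_k,S_k)$, the law of $\mathbf X_k$ is the same in all strata. For $a\in L^2(G)$ and $\mathbf x\in A^m$, define
$$
a^\perp(\mathbf x)=\sum_{j=1}^ma(x_j)-E_{G^{\otimes m}}\Big\{\sum_{j=1}^ma(X_j)\,\Big|\,S\Big\},
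$$
with $a^\perp=0$ if $m=0$. Let
$$
\Gamma=\inf_{a\in L^2(G)}\frac1K\sum_kE\{w_kf^\perp(\mathbf X_k)-a^\perp(\mathbf X_k)\}^2. \tag{8}
$$
The infimum is attained at an element $a^\star$ of the $L^2$ closure of $\{a^\perp\}$. Put $r_k=w_kf^\perp(\mathbf X_k)-a^\star(\mathbf X_k)$.

**Theorem 2.** *Suppose that Conditions C1–C4 hold.*

*(a) The two estimators have the expansions*
$$
\sqrt K(\tilde{\mathcal G}-\mathcal G)=\frac1{\sqrt K}\sum_kY_k+o_p(1),\qquad
\sqrt K(\hat{\mathcal G}-\mathcal G)=\frac1{\sqrt K}\sum_k(Y_k-r_k)+o_p(1).
$$

*(b) The leading terms have mean zero and respective variances $\sigma_{non}^2$ and*
$$
\sigma^2=\sigma_{non}^2-\Gamma.
$$

*(c) If $\liminf\sigma>0$, then $\sqrt K(\hat{\mathcal G}-\mathcal G)/\sigma\to N(0,1)$ in distribution.*

We now show that the gain $\Gamma$ cannot be improved. Describe a stratum by its *type* $(v,n,F_*)$, which consists of a raw weight, a sample size, and a distribution. Suppose that the $K$ types are drawn independently from a law $H$, and that $W_k\propto v_kn_k$. We observe $(v_k,n_k,X_{k1},\ldots,X_{kn_k})$, whose law is denoted by $\mathsf P_H$. The target remains the Gini index of the realized population.

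Call $(G,H)$ *admissible* if $E_H(vnF_*x)>0$ and, over the types charged by $H$, the following hold: $v\ge0$ and $n\ge2$ are bounded; $F_*$ satisfies (1) and (2) with baseline $G$ and bounded $\beta$; and $x^2$ is uniformly integrable.

Fix an admissible pair, scaled so that $E_H(vn)=1$. Let $f_H$ be the function (7) for the mixture $F_H=E_H(vnF_*)$, and put
$$
\Gamma(H)=\inf_a\mathsf P_H(vf_H^\perp-a^\perp)^2,\qquad
\sigma^2(H)=E_H\{v^2n\operatorname{Var}_{F_*}(f_H)\}-\Gamma(H).
$$
A sequence $(G^{(K)},H^{(K)})$ is *local* if it is admissible uniformly in $K$, and both $dG^{(K)}/dG$ and $d\mathsf P_{H^{(K)}}/d\mathsf P_H$ are uniformly $1+O(K^{-1/2})$. An estimator $\check{\mathcal G}$ is *regular with limit* $\mathcal L$ if, along every local sequence, the conditional law of $\sqrt K(\check{\mathcal G}-\mathcal G)$ given the types converges weakly to $\mathcal L$ in probability.

**Theorem 3.** *Let $q$ be bounded on $A$, and let $(G,H)$ be any admissible pair.*

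*(a) The estimator $\hat{\mathcal G}$ is regular with limit $N\{0,\sigma^2(H)\}$.*

*(b) The limit of every regular estimator is the convolution of $N\{0,\sigma^2(H)\}$ with a probability distribution.*

Thus $\Gamma(H)$ is exactly what the DRM is worth for estimating $\mathcal G$. The next theorem describes when it is positive.

**Theorem 4.** *Assume the conditions of Theorem 3.*

*(a) We have $\Gamma(H)=0$ if $v$ is constant, or if $(m,S)$ determines $\mathbf X$ up to order. The latter holds when $n\le d$ and $q=(t,t^2,\ldots,t^d)$ for a one-to-one function $t(x)$.*

*(b) Let $A$ be an open interval on which $G$ has a positive density and $q$ is continuously differentiable. Suppose that $1,q_1,\ldots,q_d,f_H$ are linearly independent on $A$. If some $m_0\ge d+1$ has $\mathsf P_H(m=m_0)>0$ and $\operatorname{Var}(v\mid m=m_0)>0$, then $\Gamma(H)>0$.*

### 2.4 Inference on functions of Gini indices

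Consider two populations, defined by weights $w_{0k}$ and $w_{1k}$ on the same list of strata. Zero weights are allowed, so the populations may be disjoint. We apply the construction to each and index the resulting quantities by $i=0,1$.

Let $\hat f_i$ be (7) computed from $\tilde F_i$. Let $\hat\gamma_i$ minimize $K\hat P_i(\varphi_{\hat f_i}-\gamma^\top\psi)^2+|\gamma|^2$, and let $\hat{\mathbf r}_k$ have entries $D_{ik}(\varphi_{\hat f_i}-\hat\gamma_i^\top\psi)$. Let $\hat{\mathbf C}_k$ be the unbiased sample covariance matrix of the vectors $(w_{0k}\hat f_0(X_{kj}),w_{1k}\hat f_1(X_{kj}))^\top$, $j\le n_k$. Define
$$
\hat\Sigma=K^{-1}\sum_k(n_k\hat{\mathbf C}_k-\hat{\mathbf r}_k\hat{\mathbf r}_k^\top).
$$
This estimates $\Sigma$, the average covariance matrix of the vectors $(Y_{0k}-r_{0k},Y_{1k}-r_{1k})^\top$.

**Theorem 5.** *Suppose that Conditions C1–C4 hold for both populations. Then $\hat\Sigma-\Sigma=o_p(1)$. Let $\phi$ be continuously differentiable on $[0,1]^2$, let $\sigma_\phi^2=\nabla\phi^\top\Sigma\nabla\phi$ at $(\mathcal G_0,\mathcal G_1)$, and let $\hat\sigma_\phi^2$ be its plug-in estimator. If $\liminf\sigma_\phi>0$, then*
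$$
\sqrt K\{\phi(\hat{\mathcal G}_0,\hat{\mathcal G}_1)-\phi(\mathcal G_0,\mathcal G_1)\}/\hat\sigma_\phi\to N(0,1)
$$
*in distribution.*

This gives Wald intervals for either index and for their difference, and a test of $\mathcal G_0=\mathcal G_1$.

## 3 Examples

Suppose that all $n_k=n$ and, unknown to the analyst, all $F_k=F$. Let $\mathrm{cv}$ be the coefficient of variation of the weights. Their mean is $1/n$, so (8) is minimized at $a=f/n$. Therefore
$$
\sigma_{non}^2=\frac{\operatorname{Var}f}{n}(1+\mathrm{cv}^2),\qquad
\sigma^2=\frac{\operatorname{Var}f}{n}(1+\rho\,\mathrm{cv}^2),\qquad
\rho=1-\frac{E(f^\perp)^2}{n\operatorname{Var}f}.
$$
The DRM reduces Kish's design effect from $1+\mathrm{cv}^2$ to $1+\rho\,\mathrm{cv}^2$. If two equally weighted populations each contain half of the strata, then $a_0^\star=a_1^\star$. The variance of $\hat{\mathcal G}_0-\hat{\mathcal G}_1$ is then asymptotically $\rho$ times that of the nonparametric difference.

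**Uniform data.** Let $F$ be uniform on $A=(0,1)$, with $q(x)=x$ and $n=2$. Then $f(x)=2/3-8x/3+2x^2$ and $\operatorname{Var}f=8/135$. Up to a function of $S$, $f(X_1)+f(X_2)$ equals $(X_1-X_2)^2$. Given $S$, the difference $X_1-X_2$ is uniform on an interval centred at zero with half-length $1-|S-1|$. Hence $E(f^\perp)^2=4/135$ and $\rho=3/4$.

**Log-normal data.** Let $F$ be log-normal and $q(x)=\log x$. Expand $f$ in orthonormal Hermite polynomials of the standardized $\log X$, with coefficients $f_i$. We have $f_0=0$, and $f_1=0$ because the Gini index is scale invariant. Conditioning on $S$ retains a fraction $n^{1-i}$ of the variance of the $i$th component. For $A=(0,\infty)$, the formula for $\rho$ thus gives
$$
\sum_{i\ge2}n^{1-i}f_i^2\Big/\sum_{i\ge2}f_i^2<1/n.
$$
The inequality is strict because $f$ is not quadratic in $\log x$. For a compact interval $A$, the quantity $E(f^\perp)^2$ is at least
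$$
\inf_bE\Big[I(\text{all }X_j\in A)\Big\{\sum_jf(X_j)-b(S)\Big\}^2\Big].
$$
By conditioning on $S$ and dominated convergence, this tends to its value for $(0,\infty)$ as $A$ expands. Hence $\rho<1/n$ for all sufficiently wide $A$. Two observations per stratum already remove more than half of the excess variance caused by weighting.

## 4 Concluding Remarks

We have determined how accurately the Gini index can be estimated when many small strata are linked by a DRM, and have constructed an estimator that achieves this accuracy at every baseline.

The results have several limits. They assume a correct DRM and independent sampling within strata, and they are not uniform over all baselines. For an unbounded basis, the estimator is valid with any set $A$ on which the basis is bounded, but we prove efficiency only in the model that imposes the DRM on that set. Large strata can be split into small blocks, possibly with a loss of efficiency. Finally, $\hat V$ can have of order $K^M$ atoms, and we have not studied computation or finite-sample performance.

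---

# Supplementary material

Section S1 collects notation and three lemmas. Sections S2–S6 prove Theorems 1–5.

## S1 The basic setting and useful lemmas

Assume C1–C4. We use $C$ for constants that do not depend on $K$ or $k$, and $|\cdot|$ for Hilbert space norms, including the Hilbert–Schmidt norm.

By C3, the set of classes charged by $P$ does not depend on $K$. With probability tending to one it is also the set charged by $\hat P$, so we define $\hat V$ and $\psi$ using this fixed set. We may assume it is nonempty, since otherwise $\hat F=\tilde F$. Let $P^\circ$ equal $(G^\circ)^{\otimes m}$ on each of its classes. The $\alpha_k$ are bounded by C2. Hence C3 gives
$$
C^{-1}P^\circ\le P\le CP^\circ,\quad C^{-1}G^\circ\le Q\le CG^\circ,\quad ED_k\le CP,\quad EN_k\le CQ,\quad \sup|h|\le C. \tag{S.1}
$$
In particular, $G^\circ$ has a finite second moment by C4.

Enumerate the features as $\psi_1,\psi_2,\ldots$. If $\psi_l$ has multi-index $i$, put $c_l=M(1+|i|)^{-2d-3}$. Then
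$$
\sup|\psi_l|\le c_l,\qquad \sum_lc_l^{1/2}<\infty.
$$
Each derivative of $\log L_0$ and $\log L_{cm}$ is bounded on $[-1,1]^d$, uniformly in $K$. Substituting cosines for the coordinates and integrating by parts shows that their Chebyshev coefficients decay faster than every power, again uniformly. By (4), $h=\theta^{*\top}\psi$ with $|\theta_l^*|\le Cc_l$.

### S1.1 Linearization of the Gini index

For a finite measure $\Lambda$ on $[0,\infty)$, write $\bar\Lambda(t)=\Lambda(t,\infty)$ and
$$
\varrho^2(\Lambda,F)=(\Lambda1-1)^2+(\Lambda x-\mu)^2+\int_0^\infty(\bar\Lambda-\bar F)^2.
$$

**Lemma 1.** *If $\varrho(\Lambda,F)$ is sufficiently small, then $|\mathcal G(\Lambda)-\mathcal G(F)-\Lambda f|\le C\varrho^2(\Lambda,F)$.*

*Proof.* We have $\mathcal G(\Lambda)=1-\int\bar\Lambda^2/\{(\Lambda1)(\Lambda x)\}$ and
$$
\int\bar\Lambda^2=\int\bar F^2+2\int\bar F(\bar\Lambda-\bar F)+O(\varrho^2).
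$$
The middle integral equals $(\Lambda-F)(\int_0^x\bar F)$ and has absolute value at most $\mu^{1/2}\varrho$. Taylor expansion of the ratio gives the linear term $(\Lambda-F)f=\Lambda f$. ∎

### S1.2 Some useful lemmas

Let $\tilde P=e^h\hat V$. Define a random measure $U_k$ by
$$
U_k\kappa=\sum_{(c,m)}\sum_{j=1}^m\int\kappa e^h\,d(Q^{\otimes(j-1)}\otimes N_k\otimes Q^{\otimes(m-j)}).
$$
Put $\bar U_k=U_k-EU_k$, and define $\bar D_k$ and $\bar N_k$ likewise. Both $U_k$ and $D_k$ have mass at most $C$ and mean at most $CP$. Jensen's inequality gives
$$
E|\bar U_k\kappa|^p+E|\bar D_k\kappa|^p\le CP|\kappa|^p,\qquad 1\le p\le4, \tag{S.2}
$$
for $\kappa$ with values in a separable Hilbert space. Let $\|\kappa\|_*=\sup_z|\kappa(z)|/(1+\sum_jx_j)$.

**Lemma 2.** *The signed measure $\mathrm{Rem}=K(\tilde P-P)-\sum_k\bar U_k$ satisfies $E|\mathrm{Rem}\,\kappa|^2\le C\|\kappa\|_*^2$. Consequently,*
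$$
E|(\tilde P-P)\kappa|^2\le C\big(K^{-1}P|\kappa|^2+K^{-2}\|\kappa\|_*^2\big). \tag{S.3}
$$

*Proof.* Substitute $\hat Q=Q+K^{-1}\sum_k\bar N_k$ into $\hat Q^{\otimes m}$. The terms with no centred factor give $P$, and those with one give $K^{-1}\sum_k\bar U_k$.

Each of the boundedly many other terms contributes $K^{1-s}\sum_{k_1,\ldots,k_s}J_{k_1\cdots k_s}$ to $\mathrm{Rem}\,\kappa$, with $s\ge2$. Here $J_{k_1\cdots k_s}$ integrates $\kappa e^h$ against a product of $\bar N_{k_1},\ldots,\bar N_{k_s}$ and copies of $Q$. These measures have bounded total variation and $E(N_kx)^2\le C$, so $E|J_{k_1\cdots k_s}|^2\le C\|\kappa\|_*^2$.

The inner product of two such terms has mean zero if some index occurs exactly once among the $2s$ indices. At most $CK^s$ pairs remain. The second moment of the contribution is therefore at most $CK^{2-s}\|\kappa\|_*^2$. Inequality (S.3) follows from (S.2) and independence. ∎

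Let $\Omega=P(\psi\psi^\top)$, an operator on $\ell^2$. By (S.1), its kernel does not depend on $K$. Let $\mathcal H$ be the orthogonal complement of this kernel.

Discard the null set of $x\in A$ for which $y(x)$ lies outside the support of the law of $y(X)$ under $G^\circ$. On each class, $\theta^\top\psi$ is continuous in $(y(x_1),\ldots,y(x_m))$. If it vanishes almost everywhere, it therefore vanishes everywhere. Thus $\psi(z)\in\mathcal H$ for all $z$, and $\hat\theta\in\mathcal H$. Let $\theta^\circ$ be the projection of $\theta^*$ on $\mathcal H$. Then $h=\theta^{\circ\top}\psi$ and $|\theta^\circ|\le C$.

Let $R=(I+K\Omega)^{-1}$ on $\mathcal H$ and $R=0$ on $\mathcal H^\perp$. Define
$$
\tilde\psi=R^{1/2}\psi,\qquad \lambda=|\tilde\psi|,\qquad \epsilon=\sum_l(c_lR_{ll})^{1/2},\qquad \|\xi\|_1=\sum_lc_l^{1/2}|\xi_l|.
$$
Then $\sup|\xi^\top\psi|\le C\|\xi\|_1$, and
$$
KP(\tilde\psi\tilde\psi^\top)+R=I\quad\text{on }\mathcal H. \tag{S.4}
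$$
The next lemma is the reason that no regularity of the baseline is needed.

**Lemma 3.** *We have $\epsilon\to0$ and*
$$
\|R^{1/2}\zeta\|_1\le\epsilon|\zeta|,\qquad \sup\lambda+|R^{1/2}\theta^\circ|\le C\epsilon,\qquad KP\lambda^3\le C\epsilon^{1/3}.
$$
*In particular, $KP\lambda^4\to0$.*

*Proof.* On $\mathcal H$, the fixed operator $\Omega^\circ=P^\circ(\psi\psi^\top)$ is injective, and $R\le(I+K\Omega^\circ/C)^{-1}$. The spectral theorem gives $R_{ll}\to0$ for each $l$. Since $R_{ll}\le1$, dominated convergence gives $\epsilon\to0$.

The $l$th column of $R^{1/2}$ has norm $R_{ll}^{1/2}$. This proves the first inequality. It also proves the second, because $|\psi_l|+|\theta_l^*|\le Cc_l$ and $R^{1/2}\theta^\circ=R^{1/2}\theta^*$.

For $t>0$, let $n_t=KP(\lambda>t)$ and $\Omega_t=KP\{\psi\psi^\top I(\lambda>t)\}$. Then $R\le(I+\Omega_t)^{-1}$ and $(\Omega_t)_{ll}\le n_tc_l^2$. Hence
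$$
t^2n_t\le\operatorname{tr}(R\Omega_t)\le\operatorname{tr}\{(I+\Omega_t)^{-1}\Omega_t\}\le\sum_l\min(1,n_tc_l^2)\le n_t^{1/4}\sum_lc_l^{1/2}.
$$
It follows that $n_t\le Ct^{-8/3}$, and so $KP\lambda^3=3\int_0^{C\epsilon}t^2n_t\,dt\le C\epsilon^{1/3}$. ∎

## S2 Proof of Theorem 1

Up to tilting, a baseline $(g_1,g_2,g_3)$ is determined by $\gamma=g_2/(g_1g_3)^{1/2}$. Strata with total 2 or 6 are fitted by point masses and do not affect $\gamma$. For the other strata, the log-likelihood is concave in $\log\gamma$ and the $\beta_k$. Its score equations match the sample mean in each stratum and the overall count of the value 2.

A stratum with total 4 receives fitted mass $y_0=\gamma/(2+\gamma)$ at 2. A stratum with total 3 or 5 receives the mass $y_1\in(0,1/2)$ that solves $16y_1^2=\gamma^2(3-2y_1)(1-2y_1)$. As $\gamma$ goes from 0 to $\infty$, $y_0$ increases from 0 to 1 and $y_1$ from 0 to $1/2$.

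Let $K_0$ and $K_1$ count these two kinds of strata, and let $K_2$ count the strata with sample $(2,2)$. The equation for $\gamma$ is
$$
K_0y_0+K_1y_1=K_2+K_1/2.
$$
In both halves of the population, the probability of $(2,2)$ given total 4 is $1/3$. The solution therefore converges in probability to a finite positive limit. From now on, $y_0$ and $y_1<1/2$ denote the limiting masses.

In half $i$, let $a_i$ be the probability of total 4, and $b_i$ that of total 3 or 5. The limiting bias of the average fitted mass at 2 in that half is
$$
e_i=a_i(y_0-1/3)-b_i(1/2-y_1),
$$
and the score equation gives $e_1+e_2=0$. Since $b_1/a_1=4/3<5/3=b_2/a_2$, we have $e_1/a_1>e_2/a_2$. Thus $e_1>0$, and the bias for the population is $3e_1/4+e_2/4=e_1/2>0$.

The limiting fitted distribution has the correct mean, so it arises from $F$ by moving equal masses from 1 and 3 to 2. For probabilities $(p_1,p_2,p_3)$, we have $\mu\mathcal G=p_1(1-p_1)+p_3(1-p_3)$. Its derivative under a common increase of $p_1$ and $p_3$ is $2p_2>0$. The limiting Gini index is therefore strictly too small. ∎

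## S3 Proof of Theorem 2

### S3.1 Approximation of $\hat\theta$

Put $\hat\xi=\hat\theta-\theta^\circ$ and $\hat u=\hat\xi^\top\psi$.

**Lemma 4.** *We have $\|\hat\xi\|_1=o_p(1)$ and $K(P+\tilde P)\hat u^4=o_p(1)$.*

*Proof.* For $\zeta\in\mathcal H$, write $\theta=\theta^\circ+R^{1/2}\zeta$ and $u_\zeta=\zeta^\top\tilde\psi$. In these coordinates, the gradient of (5) is
$$
\nabla(\zeta)=K(\hat P-\tilde P)\tilde\psi-K\tilde P\{\tilde\psi(e^{u_\zeta}-1)\}-R^{1/2}\theta^\circ-R\zeta.
$$
Let $\Delta=K(\tilde P-P)(\tilde\psi\tilde\psi^\top)$. By (S.3) and Lemma 3, $E|\Delta|^2\le C(KP\lambda^4+\epsilon^4)\to0$.

*Step 1: a linear approximation.* Let $\zeta_k=(\bar D_k-\bar U_k)\tilde\psi$ and $\zeta^\circ=\sum_k\zeta_k$. Put $\xi=R^{1/2}\zeta^\circ$ and $u=u_{\zeta^\circ}$. The $\zeta_k$ are independent, centred, and bounded by $C$. By (S.2) and (S.4),
$$
\sum_kE(\zeta_k\zeta_k^\top)\le CI. \tag{S.5}
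$$
Thus $E\xi_l^2\le CR_{ll}$ and $E\|\xi\|_1\le C\epsilon$. In particular, $\sup|u|=o_p(1)$.

For fixed $z$, the summands of $u(z)$ are bounded by $C\lambda(z)$ and have total variance at most $C\lambda^2(z)$. Hence $Eu^4(z)\le C\lambda^4(z)$.

On a class of size $m$, $\tilde P$ is a sum of the measures $K^{-m}e^hN_{k_1}\otimes\cdots\otimes N_{k_m}$. For one such term, condition on strata $k_1,\ldots,k_m$. At each of its atoms $z$, these strata contribute at most $C\lambda(z)$ to $|u(z)|$, and the other strata obey the preceding moment bound. With Lemmas 2 and 3, this gives
$$
KE\{(P+\tilde P)u^4\}\le CKE\{(P+\tilde P)\lambda^4\}\le C(KP\lambda^4+\epsilon^4)\to0. \tag{S.6}
$$

*Step 2: the gradient at $\zeta^\circ$.* By Lemma 2 and (S.4),
$$
\nabla(\zeta^\circ)=-\mathrm{Rem}\,\tilde\psi-R^{1/2}\theta^\circ-\Delta\zeta^\circ-K\tilde P\{\tilde\psi(e^u-1-u)\}.
$$
The first two terms are $O_p(\epsilon)$. Testing the last against unit vectors and using the Cauchy–Schwarz inequality bounds its norm by
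$$
e^{\sup|u|}(1+|\Delta|)^{1/2}(K\tilde Pu^4)^{1/2}=o_p(1).
$$
For the third term, put $\Delta_k=\bar U_k(\tilde\psi\tilde\psi^\top)$. Then
$$
\Delta\zeta^\circ=\sum_{k\ne i}\Delta_k\zeta_i+\sum_k\Delta_k\zeta_k+\sum_l\xi_l\,\mathrm{Rem}(\tilde\psi\psi_l).
$$
Terms of the first sum are uncorrelated unless they involve the same unordered pair of strata. By (S.5), the second moment of that sum is at most $C\sum_kE|\Delta_k|^2\le CKP\lambda^4$. By Hölder's inequality and (S.2), the second sum has expected norm at most $CKP\lambda^3$. By Lemma 2, the third has expected norm at most $C\epsilon\sum_lc_l$. Hence $|\nabla(\zeta^\circ)|=o_p(1)$.

*Step 3: concavity.* We use the standard convexity argument (Hjort and Pollard, 1993). On the ball $|\zeta-\zeta^\circ|\le1$, we have $\sup|u_\zeta|\le\sup|u|+C\epsilon$. The negative Hessian satisfies
$$
K\tilde P(\tilde\psi\tilde\psi^\top e^{u_\zeta})+R\ge e^{-\sup|u_\zeta|}(I+\Delta)\ge I/2
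$$
throughout this ball, with probability tending to one. At distance $s\le1$ from $\zeta^\circ$, the objective then exceeds its value at $\zeta^\circ$ by at most $s|\nabla(\zeta^\circ)|-s^2/4$. Concavity implies that the maximizer $\hat\zeta$ satisfies $|\hat\zeta-\zeta^\circ|=o_p(1)$.

Finally, $\|\hat\xi-\xi\|_1\le\epsilon|\hat\zeta-\zeta^\circ|$ and $|\hat u-u|\le\lambda|\hat\zeta-\zeta^\circ|$. The lemma follows from Step 1 and (S.6). ∎

### S3.2 Approximation of the fitted integral

Write $\varphi=\varphi_f$. Let $\mathcal T$ be the closed span of the features in $L^2(P)$. Polynomials in $x/(1+x)$ are dense in $L^2(G)$, and polynomials in the bounded vector $S$ are dense among its square-integrable functions. Hence $\mathcal T$ is the closure of all sums $\sum_ja(x_j)+b(c,m,S)$ with square-integrable $a$ and $b$. Let $\Pi$ be the orthogonal projection on $\mathcal T$, and put $r=\varphi-\Pi\varphi$.

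It suffices to prove each limit statement along a further subsequence of any given subsequence. The functions $L_{cm}$ and $f$ are uniformly Lipschitz, and $|f(x)|\le C(1+x)$. By the Arzelà–Ascoli theorem, we may therefore assume that $dP/dP^\circ$ converges uniformly and that $\varphi$ converges in $L^2(P^\circ)$. By (S.1), the set $\mathcal T$ does not depend on $K$. The projection for the limiting problem asymptotically minimizes the distance from $\varphi$ to $\mathcal T$. Pythagoras' theorem then shows that
$$
\Pi\varphi\text{ and }r\text{ converge in }L^2(P^\circ). \tag{S.7}
$$

**Lemma 5.** *We have $\tilde P(\varphi e^{\hat u})=\hat P\varphi-\hat Pr+o_p(K^{-1/2})$.*

*Proof.* Let $\gamma$ minimize $KP(\varphi-\gamma^\top\psi)^2+|\gamma|^2$, and put $r_\gamma=\varphi-\gamma^\top\psi$. Compare $\gamma$ with a fixed finite combination of features that approximates the limit of $\Pi\varphi$. Together with the normal equation, this gives
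$$
P(r_\gamma-r)^2+|\gamma|^2/K\to0,\qquad KP(\psi r_\gamma)=\gamma. \tag{S.8}
$$
In particular, $Pr_\gamma^2\le C$ and $\|r_\gamma\|_*=o(K^{1/2})$.

The score equation of (5) gives $\tilde P(\gamma^\top\psi\,e^{\hat u})=\hat P(\gamma^\top\psi)-\gamma^\top\hat\theta/K$. By (S.8), $P(r_\gamma\hat u)=\gamma^\top(\hat\theta-\theta^\circ)/K$. These yield the exact identity
$$
\begin{aligned}
\tilde P(\varphi e^{\hat u})={}&\hat P\varphi-(\hat P-\tilde P)r_\gamma-\gamma^\top\theta^\circ/K\\
&+P\{r_\gamma(e^{\hat u}-1-\hat u)\}+(\tilde P-P)\{r_\gamma(e^{\hat u}-1)\}.
\end{aligned} \tag{S.9}
$$
The third term is $o(K^{-1/2})$ by (S.8). The fourth is $O_p\{(P\hat u^4)^{1/2}\}=o_p(K^{-1/2})$ by Lemma 4.

For the fifth term, expand the exponential and use $|\hat\xi_l|\le\|\hat\xi\|_1c_l^{-1/2}$. When $\|\hat\xi\|_1\le1$, its absolute value is at most $\|\hat\xi\|_1Z$, where
$$
Z=\sum_{s\ge1}\frac1{s!}\sum_{l_1,\ldots,l_s}(c_{l_1}\cdots c_{l_s})^{-1/2}\big|(\tilde P-P)(r_\gamma\psi_{l_1}\cdots\psi_{l_s})\big|.
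$$
By (S.3), $EZ\le CK^{-1/2}\exp(\sum_lc_l^{1/2})$. Lemma 4 shows that the fifth term is $o_p(K^{-1/2})$.

It remains to treat the second term. Lemma 2, (S.2), and (S.8) give
$$
K(\hat P-\tilde P)r_\gamma=\sum_k(\bar D_k-\bar U_k)r+o_p(K^{1/2}).
$$
Since $Pr=0$, we have $\sum_k\bar D_kr=K\hat Pr$. Also $U_kr=N_k\bar r$ for a function $\bar r$ that satisfies
$$
Q(a\bar r)=P\Big\{r\sum_ja(x_j)\Big\}=0
$$
for every bounded $a$. Hence $\bar r=0$ almost everywhere, and $U_kr=0$ almost surely. ∎

### S3.3 Asymptotic properties of $\hat{\mathcal G}$

The space $\mathcal T$ is the orthogonal sum of the square-integrable functions of $(c,m,S)$ and the closure of $\{a^\perp\}$. Therefore $r=w^*cf^\perp-a^\star$ for some $a^\star$ in that closure, and
$$
D_kr=w_kf^\perp(\mathbf X_k)-a^\star(\mathbf X_k).
$$
The relations $P(ra^\perp)=0$ become
$$
K^{-1}\sum_kE\{(D_kr)\,a^\perp(\mathbf X_k)\}=0. \tag{S.10}
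$$
These are the normal equations of (8), so $D_kr=r_k$. Lemma 5 now gives
$$
\hat Ff=\tilde Ff-\hat Pr+o_p(K^{-1/2})=K^{-1}\sum_k(Y_k-r_k)+o_p(K^{-1/2}).
$$

We next check the remainder in Lemma 1. Let $g$ be $1$, $x$, or $I(x>t)$. Since $\operatorname{Var}(\tilde Fg)\le CK^{-2}\sum_kF_kg^2$, integration over $t$ gives $\varrho^2(\tilde F,F)=O_p(K^{-1})$.

The difference $(\hat F-F)g$ has three parts. The centred contribution from outside $A$ obeys the same variance bound. The second part is $(\tilde P-P)\varphi_g$. It contributes $O_p(K^{-1})$ to $\varrho^2$ by (S.3), since $\|\varphi_g\|_*\le C/(1+t)$ for $g=I(x>t)$. The third part satisfies
$$
[\tilde P\{\varphi_g(e^{\hat u}-1)\}]^2\le C(\hat Qg^2)\,\tilde P(e^{\hat u}-1)^2.
$$
By Lemma 4, the last factor is $o_p(K^{-1/2})$. Since $\hat Q(1+x+x^2)=O_p(1)$, we obtain $\varrho^2(\hat F,F)=o_p(K^{-1/2})$. Lemma 1 proves (a).

The variable $r_k$ has conditional mean zero given $m_k$, $S_k$, and the observations outside $A$. Hence $Er_k=0$ and $E(Y_kr_k)=E\{w_kf^\perp(\mathbf X_k)r_k\}$. By (S.10),
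$$
K^{-1}\sum_kE(Y_kr_k)=K^{-1}\sum_kEr_k^2=\Gamma,
$$
which proves (b). Finally, C4, (S.1), and (S.7) show that the $(Y_k-r_k)^2$ are uniformly integrable. Lindeberg's theorem proves (c). ∎

## S4 Proof of Theorem 3

We start with (a). Consider a local sequence. Let $g$ be a fixed function of the data from one stratum, with $|g|\le C(1+\sum_jX_j^2)$. Its conditional expectation given the type is bounded. By Hoeffding's inequality and the Borel–Cantelli lemma, the average of these conditional expectations converges almost surely to $\mathsf P_Hg$.

Applying this to countably many $g$ gives the following facts for almost every sequence of types. Conditions C1–C4 hold eventually with $G^\circ=G$, and $w_k=v_k\{1+o(1)\}$. Moreover, $|f-f_H|\le o(1)(1+x)$. Using the within-stratum sample variance of $f_H$, which exists because $n\ge2$, we also get $\sigma_{non}^2\to E_H\{v^2n\operatorname{Var}_{F_*}(f_H)\}$.

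For $i=0,1,2$, consider the measures $K^{-1}\sum_kw_k^i\Pr(m_k=m)G_k^{\otimes m}$. Up to a uniform factor $1+o(1)$, their densities with respect to $G^{\otimes m}$ are uniformly bounded and uniformly Lipschitz in $S$. The preceding convergence identifies every subsequential limit. Hence these densities converge essentially uniformly to their counterparts under $H$.

Replacing $G$ by $G^{(K)}$ changes $a^\perp$ by $-E_{G^{(K)}}(a^\perp\mid S)$, whose $L^2$ norm is $o(1)$ times that of $a^\perp$. Comparison with $a=0$ restricts the infimum in (8) to $a^\perp$ of bounded norm. On this set the objective converges uniformly, so $\Gamma\to\Gamma(H)$. Theorem 2 now proves (a).

We now move to (b). We use the convolution theorem in the following form (van der Vaart, 1998, Theorem 25.20). For independent and identically distributed data, let a parameter be differentiable along a family of one-sided paths that are differentiable in quadratic mean and whose scores form a convex cone. Let $\chi$ be its gradient in the closed linear span of the scores. If a centred and scaled estimator has the same limit law along all these paths at $t=K^{-1/2}$, then that law is the convolution of $N(0,E\chi^2)$ with a probability distribution.

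For bounded $g$, let $dF_*^g=e^g\,dF_*/F_*(e^g)$. Choose a bounded $a$ that vanishes outside $A$. Choose bounded functions $g_1,\ldots,g_J$ whose restrictions to $A$ lie in the span of $(1,q)$, and affine functions $\pi_1(v),\ldots,\pi_J(v)$ with nonnegative coefficients. Set $g_0=0$, $\pi_{0t}=1$, and $\pi_{it}=t\pi_i$ for $i\ge1$. For $0\le t\le1$, define a probability law $H_t$ by
$$
\int\Phi\,dH_t\ \propto\ \sum_{i=0}^J\int\pi_{it}(v)\{F_*(e^{g_i+ta})\}^n\,\Phi(v,n,F_*^{g_i+ta})\,dH.
$$
Every type charged by $H_t$ satisfies the DRM with baseline proportional to $e^{ta}G$. Moreover,
$$
\frac{d\mathsf P_{H_t}}{d\mathsf P_H}\ \propto\ e^{t\sum_ja(X_j)}\Big\{1+t\sum_{i=1}^J\pi_i(v)e^{\sum_jg_i(X_j)}\Big\}.
$$
Thus $t=K^{-1/2}$ gives a local sequence. The scores are the centred versions of
$$
\sum_ja(X_j)+\sum_i\pi_i(v)e^{\sum_jg_i(X_j)},
$$
and they form a convex cone.

Let $\mathcal S$ be the closed span of these scores and the constants. It contains $e^{\alpha m+\beta^\top S}$ and $ve^{\alpha m+\beta^\top S}$. By the Stone–Weierstrass theorem, it contains $b(m,S)$ and $vb(m,S)$ for every square-integrable $b$, and therefore every $a^\perp$. Differentiating $ve^{s\sum_jg(X_j)}$ at $s=0$, for bounded $g$ vanishing on $A$, and taking limits shows that it contains $v\sum_{X_j\notin A}f_H(X_j)$.

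Let $r_H=vf_H^\perp-a^\star$ be the residual that defines $\Gamma(H)$. We have shown that
$$
\chi=v\sum_jf_H(X_j)-r_H\in\mathcal S,
$$
and $\chi$ has mean zero. The residual $r_H$ is orthogonal to every $a^\perp$. It also has conditional mean zero given $v$, $n$, $m$, $S$, and the observations outside $A$. It is therefore orthogonal to $\mathcal S$.

Let $\mathcal G^{(t)}$ be the Gini index of the measure $g\mapsto\mathsf P_{H_t}\{v\sum_jg(X_j)\}$. By Lemma 1, $v\sum_jf_H(X_j)$ is a gradient of this parameter. Its projection on the span of the scores is $\chi$, and
$$
E\chi^2=s_H^2+\sigma^2(H),\qquad s_H^2=E_H(vnF_*f_H)^2.
$$
Apply Lemma 1 at $F_H$ to $K^{-1}\sum_kv_kn_kF_k$ and to its mean. With $t=K^{-1/2}$, the central limit theorem gives $\sqrt K(\mathcal G-\mathcal G^{(t)})\to N(0,s_H^2)$. This variable depends only on the types. If $\check{\mathcal G}$ is regular with limit $\mathcal L$, it follows that
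$$
\sqrt K(\check{\mathcal G}-\mathcal G^{(t)})\to\mathcal L*N(0,s_H^2)
$$
along every path. By the convolution theorem, this limit equals $N\{0,s_H^2+\sigma^2(H)\}*\mathcal M$ for some law $\mathcal M$. Dividing the characteristic functions by that of $N(0,s_H^2)$ proves (b). ∎

## S5 Proof of Theorem 4

If $v$ is constant, take $a=vf_H$. If $(m,S)$ determines $\mathbf X$ up to order, then $f_H^\perp=0$. For $m\le d$, Newton's identities show that the first $d$ power sums determine $m$ numbers up to order. This proves (a).

For (b), $F_H$ has no atoms in $A$, so $f_H$ is continuously differentiable there. The functions $q_1',\ldots,q_d',f_H'$ are linearly independent. There are therefore $d+1$ points at which their values form a nonsingular matrix. Hence the map $\mathbf x\mapsto(S,\sum_jf_H(x_j))$ is a submersion on a nonempty open subset of $A^{m_0}$.

The image of $G^{\otimes m_0}$ under this map has a nonzero absolutely continuous part in $\mathbb R^{d+1}$. It cannot be concentrated on the graph of a function of $S$, so $G^{\otimes m_0}(f_H^\perp)^2>0$. Given $v$ and $m=m_0$, the law of $\mathbf X$ is at least $G^{\otimes m_0}/C$. Thus, for every $a$,
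$$
\mathsf P_H(vf_H^\perp-a^\perp)^2\ge C^{-1}\,\mathsf P_H(m=m_0)\operatorname{Var}(v\mid m=m_0)\,G^{\otimes m_0}(f_H^\perp)^2.
$$
The right side is positive and does not depend on $a$. ∎

## S6 Proof of Theorem 5

Let $\mathbf Y_k=(Y_{0k},Y_{1k})^\top$ and $\mathbf r_k=(r_{0k},r_{1k})^\top$. Both residuals satisfy (S.10), so the calculation in Section S3.3 gives
$$
\Sigma=K^{-1}\sum_kE(\mathbf Y_k\mathbf Y_k^\top-\mathbf r_k\mathbf r_k^\top).
$$
Since $\varrho(\tilde F_i,F_i)=o_p(1)$ for each population $i$, we have $|\hat f_i-f_i|\le o_p(1)(1+x)$. By the weak law for uniformly integrable arrays, $K^{-1}\sum_kn_k\hat{\mathbf C}_k$ consistently estimates the first part of $\Sigma$. For the second part, it suffices to show that $K^{-1}\sum_k(\hat r_k-r_k)^2=o_p(1)$ for each population. We drop the index $i$.

Put $\hat\varphi=\varphi_{\hat f}$, so that $\hat P(\hat\varphi-\varphi)^2=o_p(1)$. With $\gamma$ as in Lemma 5, write $\hat\gamma-\gamma=R^{1/2}\eta$ with $\eta\in\mathcal H$. Let $\hat\Delta=\sum_k\bar D_k(\tilde\psi\tilde\psi^\top)$, which is $o_p(1)$ by (S.2) and Lemma 3. Subtracting the two normal equations gives
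$$
(I+\hat\Delta)\eta=K\hat P\{\tilde\psi(\hat\varphi-\varphi)\}+\sum_k\bar D_k(\tilde\psi r_\gamma).
$$
The first term has norm at most $\{(1+|\hat\Delta|)K\hat P(\hat\varphi-\varphi)^2\}^{1/2}$. The second has second moment at most $CK\epsilon^2$. Hence $|\eta|=o_p(K^{1/2})$, and
$$
\hat P\{(\hat\gamma-\gamma)^\top\psi\}^2\le(1+|\hat\Delta|)|\eta|^2/K=o_p(1).
$$
Together with (S.8) and Jensen's inequality, this gives
$$
K^{-1}\sum_k(\hat r_k-r_k)^2\le\hat P(\hat\varphi-\hat\gamma^\top\psi-r)^2=o_p(1).
$$
Thus $\hat\Sigma-\Sigma=o_p(1)$. The normal limit follows from Theorem 2(a), the delta method, and Lindeberg's theorem. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B* 32, 283–301.

Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66, 17–26.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19, 1316–1346.

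Chen, J. and Liu, Y. (2013). Quantile and quantile-function estimations under density ratio model. *Ann. Statist.* 41, 1669–1692.

Chen, J. and Liu, Y. (2019). Small area quantile estimation. *Int. Stat. Rev.* 87, S219–S238.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2023). Kernel debiased plug-in estimation. arXiv:2306.08598.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

Kish, L. (1965). *Survey Sampling*. Wiley.

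Krewski, D. and Rao, J. N. K. (1981). Inference from stratified samples: properties of the linearization, jackknife and balanced repeated replication methods. *Ann. Statist.* 9, 1010–1019.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11, 486–497.

Ma, Y., Zhuang, W. and Liu, H. (2026). Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* 84, 609–618.

Qin, Y., Rao, J. N. K. and Wu, C. (2010). Empirical likelihood confidence intervals for the Gini measure of income inequality. *Economic Modelling* 27, 1429–1435.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10, 795–810.

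Suzuki, T., Sugiyama, M., Sese, J. and Kanamori, T. (2008). Approximating mutual information by maximum likelihood density ratio estimation. *JMLR Workshop Conf. Proc.* 4, 5–20.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference on Gini indices of two semicontinuous populations under density ratio models. arXiv:2106.02741.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2022–2041.

Zhuang, W., Yang, W. and Chen, J. (2025). Bootstrap consistency for empirical likelihood in density ratio models. arXiv:2510.20541.
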